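\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\title{Identifiability of a Population Tree When Drift Varies
across Loci with an Unknown Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Effective population size varies along the genome, and this variation can be
mistaken for population history. We consider the coalescent-based population
tree model in which all branch-lengths at a locus are multiplied by one random
rate, independent of the allele frequency at the root. No parametric form is
assumed for the rate distribution or the root distribution. We prove that, for
three or more populations, the distributions of allele-counts at all sample
sizes identify the rooted tree, the branch-lengths and both distributions, up
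to one scale factor. This holds whenever the branch-lengths are positive and
the root is polymorphic with positive probability. It fails for two populations,
and it fails for bounded sample sizes. We prove a corresponding theorem for the
unfolded joint site frequency spectrum with new mutations, when the ancestral
population has constant size.
\end{abstract}

\section{Introduction}

A rooted population tree describes how present-day populations (the tips)
descend from one ancestral population (the root). In the coalescent-based model
of \cite{nea98,rea08} its parameters are a tree-topology, a length for each
branch, and a distribution for the alleles at the root. A branch-length measures
genetic drift: it is a number of generations divided by an effective population
size. RoyChoudhury \cite{r13} showed that two lineages per tip identify these
parameters, provided that the root distribution is itself identifiable.

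That model gives every locus the same branch-lengths. In a real genome,
selection at linked sites makes the effective size differ between loci, and this
can seriously distort an inferred history \cite{jea21}. The usual first
approximation rescales the population sizes at each locus by a local factor
\cite{bea22}. All branch-lengths at a locus are then multiplied by a rate
$\rho$, whose distribution is unknown. Can the data separate the history of the
populations from the heterogeneity of the genome?

Here we prove that they can, as soon as there are three populations. If $\rho$
is independent of the root frequency and samples of every size are available,
then the tree, the root distribution and the whole rate distribution are
identifiable up to scale (Theorem 1). We need no parametric family, moment
condition, clock or genericity assumption. The proof also applies to the
unfolded joint site frequency spectrum with new mutations, if the ancestral size
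is constant and $1/\rho$ has a finite mean. There the sizes may change through
time along each branch (Theorem 2). Neither two populations nor bounded samples
suffice for Theorem 1 (Proposition 4).

The analogous question for substitution rates has a long history. With
unrestricted rate distributions, different topologies can give identical data
\cite{sea94}, and branch-lengths can be unidentifiable on a known three-tip tree
\cite{ew04}. Positive results are available for Gamma rates \cite{aea08,ws10},
and for Gamma rates with invariable sites \cite{ch11}. The closest nonparametric
result is that of Mossel and Roch \cite{mr13}, which concerns sufficiently large
trees with branch-lengths bounded above and below. For allele frequencies,
Myers, Fefferman and Patterson \cite{mea08} showed that the spectrum of one
population does not determine its size history; identifiability returns within
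suitable piecewise families \cite{bs14}. To our knowledge, identifiability with
an unknown distribution of drift rates has not been established before.

We take from \cite{mea08} the connection with the M\"untz--Sz\'asz theorem. One
population reveals a Laplace transform only at multiples of the coalescence
rates $j(j-1)/2$ by a fixed number, and these points are too sparse to determine
it. Several populations can reveal it at the values of a quadratic polynomial in
two variables, which are just dense enough. The difficulty is that the observed
quantities involve the unknown root distribution and unknown branch-lengths, and
that many of them may vanish. Most of our proof deals with this.

As in \cite{r13}, a data-point is a locus, and nothing is known in advance about
which loci share a rate. Identifiability therefore refers to the distribution of
the allele-counts at one randomly chosen locus.

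\section{The model}
\label{sec:model}

A model with $P\ge2$ tips is a quadruple $T=(\Lambda,\tau,\mu,\nu)$.
\begin{itemize}
\item $\Lambda$ is a rooted tree-topology with $P$ labelled tips, in which each
non-tip node has at least two children.
\item $\tau=(\tau_e)$ is a vector of positive branch-lengths. The depth $h_v$ of
a node $v$ is its path distance from the root, which is node $0$.
\item The root distribution $\mu$ is a probability measure on $[0,1]$ with
$\mu((0,1))>0$.
\item The rate distribution $\nu$ is a probability measure on $(0,\infty)$.
\end{itemize}
At each locus, $\rho\sim\nu$ and $X_0\sim\mu$ are drawn independently. The $n_a$
lineages sampled at each tip $a$ follow Kingman's coalescent for time
$\rho\tau_e$ on branch $e$. The lineages that reach the root receive allele `1'
independently with probability $X_0$, and pass their alleles to their
descendants. We observe the count of allele `1' at each tip. The model of
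\cite{rea08} has $\rho=1$ and a symmetric Beta distribution $\mu$.

We use the standard dual description. Given $\rho$, the allele frequency follows
the Wright--Fisher diffusion, with generator $\frac12x(1-x)\,d^2/dx^2$, for time
$\rho\tau_e$ on branch $e$. Daughter branches evolve independently from their
common starting value. If $X_v$ is the frequency at node $v$, the counts are
conditionally independent Binomial$(n_a,X_a)$ variables. Thus knowing their
distribution for all sample sizes is the same as knowing the expectation of
every polynomial in the tip frequencies.

Replacing $\tau$ by $\gamma\tau$ and $\rho$ by $\rho/\gamma$, for $\gamma>0$,
changes nothing. We call this a \emph{rescaling}. Put
\[
f(z)=\int e^{-z\rho}\,\nu(d\rho),\qquad g=-\log f .
\]
On $(0,\infty)$ the function $g$ is smooth, concave, strictly increasing and
unbounded.

Next we recall the eigenfunctions of the diffusion \cite{k55}. Let $G_j$ be the
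Gegenbauer polynomial of degree $j$ and index $3/2$. These polynomials are
orthogonal for the weight $1-y^2$ on $[-1,1]$, consecutive ones have no common
zero, and
\begin{equation}
(2j+3)\,y\,G_j=(j+1)G_{j+1}+(j+2)G_{j-1},\qquad G_{-1}=0. \label{eq:rec}
\end{equation}
For $j\ge0$ let $u_j(x)$ be a positive multiple of $x(1-x)G_j(2x-1)$. It is an
eigenfunction of the generator with eigenvalue $-\kappa_j$, where
\[
\kappa_j=(j+1)(j+2)/2 .
\]
The functions $1$ and $x$ have eigenvalue $0$, and together with the $u_j$ they
form a basis of the polynomials. By \cite[Theorems 7.32.2 and 8.21.8]{s75}, we
can choose the multiples so that the $u_j$ are uniformly bounded on $[0,1]$ and,
for $2x-1=\cos\phi$ with $\phi\in(0,\pi)$ fixed,
\begin{equation}
u_j(x)=\sqrt{\sin\phi}\,\cos\bigl((j+\tfrac32)\phi-\tfrac{3\pi}4\bigr)+o(1),
\qquad j\to\infty. \label{eq:asym}
\end{equation}
As a polynomial in $y=2x-1$, $u_k$ has degree $k+2$ and the parity of $k$. Hence
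Eq.~(\ref{eq:rec}) gives
\begin{equation}
u_ju_k=\sum_{r=0}^{k+2}\chi_{jkr}\,u_{j+k+2-2r},\qquad \chi_{jk0}\ne0,
\label{eq:prod}
\end{equation}
where terms with a negative index are omitted. Define
\[
M_{jl}=\int u_ju_l\,d\mu,\qquad H_i=\int x^i(1-x)^i\,d\mu\quad(i=1,2).
\]
At least one of $M_{jj}$ and $M_{j+1,j+1}$ is positive, for each $j$.

Following \cite{r13}, we call a pair of tips \emph{Type-I} if its most recent
common ancestor (MRCA) is the root. Let $a,b$ be tips with MRCA $v$, where $v=a$
if $a=b$. Conditioning on $\rho$ and applying the eigenvalue relations along the
branches gives
\begin{equation}
\E[X_a(1-X_b)]=H_1f(h_v). \label{eq:het}
\end{equation}
If the tip $c$ forms a Type-I pair with both $a$ and $b$, it also gives
\begin{align}
\E[X_a(1-X_b)X_c(1-X_c)]&=H_2\,f(h_v+h_c), \label{eq:depth}\\
\E[u_j(X_a)u_l(X_c)]&=M_{jl}\,f(h_a\kappa_j+h_c\kappa_l). \label{eq:pair}
\end{align}
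Finally, suppose also that $a\neq b$, and put $s=h_v$ and $m=j+k+2$. Using
Eq.~(\ref{eq:prod}) at node $v$,
\begin{multline}
\E[u_j(X_a)u_k(X_b)u_l(X_c)]\\
=\sum_{r=0}^{k+2}\chi_{jkr}M_{m-2r,l}\,
f\bigl((h_a-s)\kappa_j+(h_b-s)\kappa_k+s\kappa_{m-2r}+h_c\kappa_l\bigr).
\label{eq:triple}
\end{multline}

\section{Identifiability}

Call two models \emph{equivalent} if they give the same distribution of
allele-counts for all sample sizes.

\head{Theorem 1}
\emph{Let $T$ and $T^*$ be equivalent models as in Section~\ref{sec:model}, with
$P\ge3$ tips. Then, after a rescaling of $T^*$,}
\[
\Lambda=\Lambda^*,\qquad \tau=\tau^*,\qquad \mu=\mu^*,\qquad \nu=\nu^* .
\]

We will identify $\Lambda$ and $\mu$ first, then the ratios of the tip depths,
then $\nu$, and finally the remaining depths. A star marks a quantity belonging
to $T^*$. The letters $\varepsilon$ and $K$ denote positive constants, which may
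depend on the two models and change from line to line. We write $A\asymp B$ for
$\varepsilon B\le A\le KB$.

\subsection{Identifiability of the topology and the root distribution}

The topology comes from a familiar comparison of second moments (see, for
example, \cite{pea12}). For the root distribution we use large indices near
which $g$ is almost linear. There the mixture behaves like a single rate.

\head{Proposition 1}
\emph{If $P\ge2$ and $T,T^*$ are equivalent, then $\Lambda=\Lambda^*$ and
$\mu=\mu^*$. Moreover, there are $d,N\ge1$ such that}
\begin{equation}
\text{\emph{among any $N$ consecutive large $j$, some $j$ has }}M_{j,j+d}\ne0.
\label{eq:gaps}
\end{equation}

\head{Proof}
By Eq.~(\ref{eq:het}), $\E[X_a(X_b-X_c)]>0$ exactly when the MRCA of $a,b$ is
strictly below that of $a,c$. These rooted triples determine $\Lambda$. For a
Type-I pair, Eq.~(\ref{eq:het}) also gives $H_1=H_1^*$.

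Let $\omega$ be the measure $\sin\phi\,\mu(dx)$, written in the variable
$\phi\in(0,\pi)$, and put $A_d=\frac12\int\cos(d\phi)\,\omega(\mathrm d\phi)$.
Then $A_0>0$. By Eq.~(\ref{eq:asym}),
\[
u_ju_{j+d}=\tfrac12\sin\phi\,\bigl[\cos(d\phi)
+\cos\bigl((2j+d+3)\phi-\tfrac{3\pi}2\bigr)\bigr]+o(1).
\]
The sum of the second cosine over consecutive values of $j$ is at most
$1/\sin\phi$ in absolute value. Bounded convergence therefore gives, for all
$d\ge0$ and $N\ge1$,
\begin{equation}
\limsup_{j\to\infty}\Bigl|\frac1N\sum_{p=0}^{N-1}M_{j+p,j+p+d}-A_d\Bigr|
\le\frac1{2N}. \label{eq:avg}
\end{equation}
If $A_d=0$ for all $d\ge1$, then $\omega$ is a positive multiple of Lebesgue
measure, and $\mu((0,1))=\int\omega(\mathrm d\phi)/\sin\phi=\infty$. This is
impossible. So some $A_d$ with $d\geq1$ is nonzero, and (\ref{eq:gaps}) follows.

Fix a Type-I pair $a,c$, and rescale both models so that
$h_a+h_c=h_a^*+h_c^*=1$. Put
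\[
\bar g(j,l)=\tfrac12\bigl[g(h_a\kappa_j+h_c\kappa_l)
+g(h_a\kappa_l+h_c\kappa_j)\bigr].
\]
The matrices $M$ and $M^*$ are symmetric. Eq.~(\ref{eq:pair}), used at $(j,l)$
and at $(l,j)$, therefore gives
\begin{equation}
M^*_{jl}=M_{jl}\exp\{\bar g^*(j,l)-\bar g(j,l)\}. \label{eq:ratio}
\end{equation}

The derivatives $\dot g$ and $\dot g^*$ are positive and nonincreasing. For
$j\ge k\ge1$ put
\[
\Delta_k(j)=\dot g(\kappa_{j-k})-\dot g(\kappa_{j+k})
+\dot g^*(\kappa_{j-k})-\dot g^*(\kappa_{j+k}).
\]
By telescoping, $\sum_j\Delta_k(j)<\infty$. Hence there is $j=j_k\ge k$ with
$j\Delta_k(j)\le k^{-2}$. The interval $[\kappa_{j-k},\kappa_{j+k}]$ has length
at most $5kj$. On it, $g$ and $g^*$ are therefore within $5/k$ of their tangents
at $\kappa_j$.

Let $j\to\infty$ along the sequence $j_k$, and define
\begin{gather*}
\xi_j(p)=(\kappa_{j+p}-\kappa_j)/j,\\
\ell_j(\xi)=g^*(\kappa_j)-g(\kappa_j)
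+j\bigl(\dot g^*(\kappa_j)-\dot g(\kappa_j)\bigr)\xi .
\end{gather*}
For fixed $p,q\in\Z$ we have $\xi_j(p)\to p$, and Eq.~(\ref{eq:ratio}) becomes
\begin{equation}
M^*_{j+p,j+q}=M_{j+p,j+q}
\exp\Bigl\{\ell_j\Bigl(\frac{\xi_j(p)+\xi_j(q)}2\Bigr)+o(1)\Bigr\}.
\label{eq:local}
\end{equation}
Both matrices are bounded. Passing to a subsequence, we may assume that
$M_{j+p,j+q}\to m(p,q)$ and $M^*_{j+p,j+q}\to m^*(p,q)$ for all $p,q$.

By Eq.~(\ref{eq:avg}), the set of $p$ with $m(p,p)\ge A_0/2$ is unbounded in
both directions. For these $p$, Eq.~(\ref{eq:local}) gives
$\limsup_j\ell_j(\xi_j(p))\le K$, with $K$ independent of $p$. Since $\ell_j$ is
affine, $\limsup_j\ell_j(\xi)\le K$ for every real $\xi$. Exchanging the models
gives $\liminf_j\ell_j(\xi)\ge-K$ for every $\xi$. Thus the slope of $\ell_j$
tends to $0$, and along a further subsequence its intercept tends to some
$\alpha$.

It follows that $m^*=e^\alpha m$. By Eq.~(\ref{eq:avg}), $A_d^*=e^\alpha A_d$
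for all $d$. Cosine coefficients determine a finite measure on $[0,\pi]$, so
$\mu^*=e^\alpha\mu$ on $(0,1)$. Now $H_1=H_1^*>0$ forces $\alpha=0$. The mean
$\E X_a=\int x\,d\mu$ then determines the atom at $1$, and the total mass
determines the atom at $0$. \done

\subsection{Identifiability of Type-I subtrees}

Lemmas 1 and 2 and Propositions 2 and 3 will use only the following conditions.
We list them because they also hold in the presence of new mutations.
\begin{itemize}
\item[(C1)] The two models have the same topology and the same matrix $M$. This
matrix has finite entries, comes from a nonzero measure on $(0,1)$, and
satisfies (\ref{eq:gaps}).
\item[(C2)] $f$ and $f^*$ are Laplace transforms of finite nonzero measures on
$(0,\infty)$.
\item[(C3)] The right sides of Eqs.~(\ref{eq:pair}) and (\ref{eq:triple}) are
the same in the two models.
\end{itemize}
Under (C2), $g$ and $g^*$ are still concave, strictly increasing and unbounded.

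\head{Lemma 1}
\emph{Let $a,c$ be a Type-I pair with $h_a+h_c=h_a^*+h_c^*=1$, and fix
$\delta>0$. Call $z>0$ displaced if $f(z)=f^*(z^*)$ for some $z^*>0$ with
$|z^*-z|\ge\delta\sqrt z$. Let $D(n)$ be the number of integers in $[1,n]$ of
the form $\lfloor\sqrt z\rfloor$ with $z$ displaced. Then
$\liminf_n D(n)/\sqrt n=0$.}

\head{Proof}
Let $z_1<z_2<\cdots$ be the numbers $\kappa_j$ for which $M_{jj}>0$. Then
$z_i\asymp i^2$ and $z_{i+1}-z_i\asymp i$. By Eq.~(\ref{eq:pair}),
$g(z_i)=g^*(z_i)$. So $g$ and $g^*$ have a common chord on $[z_i,z_{i+1}]$,
whose slope we call $\sigma_i$. The $\sigma_i$ are positive and nonincreasing.
For $i\ge2$, both derivatives lie in $[\sigma_{i+1},\sigma_{i-1}]$ on this
interval.

Suppose that this interval contains a displaced $z$. By monotonicity it also
contains $z^*$. The common increment $g(z)-g(z_i)=g^*(z^*)-g^*(z_i)$ gives
\[
\sigma_{i+1}\bigl(\max(z,z^*)-z_i\bigr)
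\le\sigma_{i-1}\bigl(\min(z,z^*)-z_i\bigr).
\]
Hence
\[
\frac{\sigma_{i+1}}{\sigma_{i-1}}\le1-\frac{\delta\sqrt{z_i}}{z_{i+1}-z_i}
\le1-\varepsilon .
\]
On each interval, $\lfloor\sqrt z\rfloor$ takes a bounded number of values. If
the lemma were false, then for all large $i$ at least $\varepsilon\sqrt i$ of
the first $i$ intervals would contain a displaced point. Multiplying the ratios
would give $\sigma_i\le Ke^{-\varepsilon\sqrt i}$. Then
$\sum_i\sigma_i(z_{i+1}-z_i)<\infty$, contradicting the unboundedness of $g$.
\done

\head{Proposition 2}
\emph{Under (C1)--(C3), $h_a/h_c=h_a^*/h_c^*$ for every Type-I pair $a,c$.}

\head{Proof}
Rescale as in Lemma 1 and take $d$ from (\ref{eq:gaps}). Whenever
$M_{j,j+d}\ne0$, Eq.~(\ref{eq:pair}) gives $f(z)=f^*(z^*)$, with
\[
z=h_a\kappa_j+h_c\kappa_{j+d},\qquad
z^*-z=(h_c^*-h_c)(\kappa_{j+d}-\kappa_j).
\]
Here $\sqrt z=j/\sqrt2+O(1)$ and $\kappa_{j+d}-\kappa_j\ge j+2$. If
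$h_c^*\ne h_c$, these points are displaced for a fixed $\delta>0$. By
(\ref{eq:gaps}), $D(n)\ge\varepsilon n$ for large $n$, contrary to Lemma 1.
\done

\subsection{The zeros of the matrix $M$}

Eq.~(\ref{eq:pair}) reveals a value of $f$ only when $M_{jl}\ne0$. We now show
that if such entries are scarce, then $M$ has a large block of zeros bordered by
nonzero entries. Such a block reduces the sum in Eq.~(\ref{eq:triple}) to a
single term.

\head{Lemma 2}
\emph{For every even $n\ge2$, at least one of the following holds.}
\begin{itemize}
\item[(A)] \emph{$M_{jl}\ne0$ for at least $n^2/72$ pairs with $0\le j\le l$ and
$3n\le l\le9n$.}
\item[(B)] \emph{There are an integer $B\in[0,4n]$ and a set $I\subset[n,5n]$ of
$n/2$ consecutive integers such that, for all $m\in I$,}
\[
M_{m,m+B}\ne0\quad\text{\emph{and}}\quad M_{m-2r,m+B}=0\quad(1\le r\le n/2).
\]
\end{itemize}

\head{Proof}
For a polynomial $\psi$ put $\mathcal L(\psi)=\int\psi(2x-1)x^2(1-x)^2d\mu$. For
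integers $0\le t\le p$ put $\Gamma(p,t)=\mathcal L(G_{p-t}G_{p+t})$. This is a
positive multiple of $M_{p-t,p+t}$. A \emph{row} has $t$ fixed and a
\emph{column} has $p$ fixed.

\emph{Step 1: a local relation.}
For $1\le t\le p$, expand $\mathcal L(y\,G_{p-t+1}G_{p+t})$ in two ways by
Eq.~(\ref{eq:rec}). We obtain a linear relation among
\[
\Gamma(p,t),\quad\Gamma(p+1,t),\quad\Gamma(p,t-1),\quad\Gamma(p+1,t-1).
\]
Its four coefficients are nonzero and do not depend on $\mathcal L$. We call it
the \emph{cell relation}. On a rectangle inside $\{0\le t\le p\}$, a solution of
the cell relation is determined by one row and one column.

\emph{Step 2: special solutions.}
Write $(x)_i$ for the rising factorial. Put $\alpha_i=(3/2)_i/i!$ and
$\beta_i=(3)_i/(3/2)_{i+1}$ for $i\ge0$, and $\alpha_i=0$ for $i<0$. Dougall's
linearization formula \cite[Theorem 6.8.2]{aar99} states that the coefficient of
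$G_{2r}$ in $G_{p-t}G_{p+t}$ is
\[
\frac{(2r+3/2)\,(2r)!}{(3)_{2r}}\,V_r(p)W_r(t),
\]
where $V_r(p)=\alpha_{p-r}\beta_{p+r}$ and $W_r(t)=\alpha_{r-t}\alpha_{r+t}$.
Taking this coefficient is a linear functional, so $V_r(p)W_r(t)$ solves the
cell relation. Note that $V_r(p)\ne0$ exactly when $p\ge r$, and $W_r(t)\ne0$
exactly when $t\le r$. In these ranges,
\[
\frac{W_{r+1}(t)}{W_r(t)}=\frac{(r+\frac32)^2-t^2}{(r+1)^2-t^2},\qquad
\frac{V_{r-1}(p)}{V_r(p)}
=\frac{(p+\frac32)^2-r^2}{(p+\frac32)^2-(r+\frac12)^2}.
\]
Divide a nontrivial linear combination of $W_r,\dots,W_{r+i}$ by $W_r$. The
result is a rational function of $t^2$ whose numerator has degree at most $i$.
It is not identically zero, because each successive term has a new pole that no
numerator cancels. The same argument applies to the $V$'s, in the variable
$(p+\frac32)^2$. Thus:
\begin{itemize}
\item[(Z)] A nontrivial combination of $W_r,\dots,W_{r+i}$ has at most $i$ zeros
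with $0\le t\le r$. For $i\le r$, a nontrivial combination of
$V_{r-i},\dots,V_r$ has at most $i$ zeros with $p\ge r$.
\end{itemize}

\emph{Step 3: a covering argument.}
Consider the $n^2$ base points $(p_0,t_0)$ with $3n\le p_0<4n$ and
$2n\le t_0<3n$. For each of them define the lattice squares
\[
S_R=[p_0,p_0+R]\times[t_0-R,t_0],\qquad 0\le R<2n .
\]
They lie in $[3n,6n]\times[0,3n]$. Call a base point \emph{crowded} if
$\Gamma\ne0$ on at least one eighth of one of its squares.

Suppose that all base points are crowded. Take one such square for each, and
select a disjoint subfamily greedily, starting with the largest. Every base
point then lies in the concentric triple of a selected square. Hence the
selected squares contain at least $n^2/9$ points, and $\Gamma\ne0$ on at least
$n^2/72$ of them. This is (A).

\emph{Step 4: growing a square of zeros.}
Otherwise fix a base point that is not crowded. Then $\Gamma=0$ on $S_0$. We
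claim that $\Gamma=0$ on $S_n$. Suppose that $\Gamma$ vanishes on $S_R$ but not
on $S_{R+1}$, where $R<n$. By the cell relation, the new corner cannot be the
only nonzero point of $S_{R+1}$. There are two cases.

Suppose first that $\Gamma(p,t_1)\ne0$ for some $p\in[p_0,p_0+R]$, where
$t_1=t_0-R-1$. On the rectangle $[p_0,p_0+R]\times[t_1-R,t_1+1]$ we can write
\[
\Gamma(p,t)=\sum_{r=t_1-R}^{t_1}\eta_rV_r(p)W_r(t).
\]
Indeed, both sides vanish on row $t_1+1$, and matching the rest of column $p_0$
is a triangular system for the $\eta_r$ with nonzero diagonal. Since row $t_1$
is not zero, $\eta_{t_1}\ne0$. By (Z), row $t_1-i$ of the rectangle has at least
$R+1-i$ nonzero entries, for $0\le i\le R$.

Suppose instead that $\Gamma(p_1,t)\ne0$ for some $t\in[t_0-R,t_0]$, where
$p_1=p_0+R+1$. On $[p_1-1,p_1+R]\times[t_0-R,t_0]$, matching column $p_1-1$ and
row $t_0$ gives in the same way
\[
\Gamma(p,t)=\sum_{r=p_1}^{p_1+R}\eta_rV_r(p)W_r(t),\qquad\eta_{p_1}\ne0 .
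\]
By (Z), column $p_1+i$ has at least $R+1-i$ nonzero entries, for $0\le i\le R$.

In either case $S_{2R+1}$ contains at least $(R+1)(R+2)/2$ nonzero entries among
its $4(R+1)^2$ points. The base point would then be crowded. This proves the
claim.

\emph{Step 5: the border.}
Let $t_1<t_0-n$ now be the largest index for which row $t_1$ does not vanish on
$[p_0,p_0+n]$. It exists because row $0$ has no two consecutive zeros. Row
$t_1+1$ vanishes on this range, so by the cell relation row $t_1$ has no zero
there. Put $B=2t_1$ and $I=\{p-t_1:p_0+n/2<p\le p_0+n\}$. For $m=p-t_1\in I$,
the entry $M_{m-2r,m+B}$ is a positive multiple of $\Gamma(p-r,t_1+r)$. This is
nonzero for $r=0$ and zero for $1\le r\le n/2$, which is (B). \done

\subsection{Identifiability of the rate distribution}

If the branch-lengths are rationally dependent, different indices can give the
same argument of $f$. A classical second-moment count shows that this costs at
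most a logarithmic factor.

\head{Lemma 3}
\emph{Fix $\delta,K_0>0$, finitely many weights $w_i>0$, and integer linear
forms $L_i$ on $\Z^2$, two of which are linearly independent. For $n\ge2$ let}
\[
Q(\mathbf v)=\sum_iw_i\,\kappa_{L_i(\mathbf v)+b_i},
\qquad b_i\in\Z,\quad|b_i|\le K_0n .
\]
\emph{On any set of at least $\delta n^2$ lattice points in $[-K_0n,K_0n]^2$,
$Q$ takes at least $\varepsilon n^2/\log n$ distinct values, where
$\varepsilon$ depends only on the fixed data.}

\head{Proof}
Choose a basis of the rational span of the $w_i$, approximate its elements by
rationals, and clear denominators. This gives a $\mathbb Q$-linear map that
sends each $w_i$ to a positive integer. Applying it to $Q$ cannot increase the
number of values. So we may assume that the $w_i$ are positive integers.

Then $2Q(\mathbf v)=\mathbf v\cdot J\mathbf v+\mathbf b\cdot\mathbf v
+\text{constant}$. Here $J$ is a fixed symmetric positive definite integer
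matrix, and $\mathbf b$ is an integer vector of size $O(n)$. We have
$Q(\mathbf v)=Q(\mathbf v')$ exactly when $\mathbf v-\mathbf v'$ is orthogonal
to $J(\mathbf v+\mathbf v')+\mathbf b$. These two integer vectors have size
$O(n)$ and determine $(\mathbf v,\mathbf v')$.

There are $O(n^2)$ such pairs of vectors in which one is zero. In any other
pair, they are integer multiples of a primitive vector and of its rotation by a
right angle. There are $O(h)$ primitive vectors of maximum norm $h$, and each
gives $O(n^2/h^2)$ pairs. Summing over $h\le Kn$, we get $O(n^2\log n)$
solutions of $Q(\mathbf v)=Q(\mathbf v')$. The Cauchy--Schwarz inequality gives
the result. \done

\head{Proposition 3}
\emph{Assume (C1)--(C3). Let $a,b,c$ be distinct tips such that $a,c$ and $b,c$
are Type-I pairs, and rescale so that $h_a+h_c=h_a^*+h_c^*=1$. Then $f=f^*$.}

\head{Proof}
By Proposition 2, the depths $h_a,h_b,h_c$ are the same in both models. The
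function $F=f-f^*$ is bounded and analytic on $\mathrm{Re}\,z>0$. We use the
Blaschke condition \cite[Chapter 15]{r87}: such a function vanishes identically
if its distinct real zeros $z\ge1$ satisfy $\sum1/z=\infty$.

Let $\mathcal I$ be the set of $i\ge3$ for which (A) holds with $n=2^i$. For
$i\in\mathcal I$, Eq.~(\ref{eq:pair}) shows that $F$ vanishes at
$h_a\kappa_j+h_c\kappa_l$ for all the pairs in (A). By Lemma 3,
\begin{equation}
F\text{ has at least }\varepsilon4^i/i\text{ distinct zeros in }
[\varepsilon4^i,K4^i]. \label{eq:zeros}
\end{equation}
The reciprocals of these zeros sum to at least $\varepsilon/i$, and any number
lies in boundedly many of these intervals. So $F=0$ if
$\sum_{i\in\mathcal I}1/i=\infty$.

Suppose then that $\sum_{i\in\mathcal I}1/i<\infty$. For $i\ge3$ outside
$\mathcal I$, alternative (B) holds with $n=2^i$. Take
\[
m\in I,\qquad0\le k\le n/2-2,\qquad j=m-k-2,\qquad l=m+B .
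\]
In Eq.~(\ref{eq:triple}) only the term $r=0$ survives, and its coefficient is
nonzero. Let $s$ and $s^*$ be the depths of the MRCA of $a,b$ in the two models.
Then
\begin{equation}
f\bigl(Q_s(m,k)\bigr)=f^*\bigl(Q_{s^*}(m,k)\bigr), \label{eq:single}
\end{equation}
where
\[
Q_s(m,k)=(h_a-s)\kappa_{m-k-2}+(h_b-s)\kappa_k+s\kappa_m+h_c\kappa_{m+B}
\asymp n^2 .
\]

We first show that $s=s^*$. Direct calculation gives
\[
Q_{s^*}(m,0)-Q_s(m,0)=2m(s^*-s),\qquad Q_s(m+1,0)-Q_s(m,0)\ge h_cn .
\]
If $s\ne s^*$, the $n/2$ points $Q_s(m,0)$ are displaced, for a $\delta$
independent of $i$. Their square roots are at least $\varepsilon$ apart. Hence
$D(K2^i)\ge\varepsilon2^i$ for all large $i\notin\mathcal I$. Since
$\sum_{i\in\mathcal I}1/i<\infty$, every interval $[i'/2,i']$ with $i'$ large
contains an integer outside $\mathcal I$. Thus
$D(K2^{i'})\ge\varepsilon2^{i'/2}$ for all large $i'$. As $D$ is nondecreasing,
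this contradicts Lemma 1.

So $s=s^*$, and by Eq.~(\ref{eq:single}) every $Q_s(m,k)$ is a zero of $F$.
There are $(n/2)(n/2-1)$ pairs $(m,k)$. The independent forms $m-k$ and $k$ have
the positive weights $h_a-s$ and $h_b-s$, so Lemma 3 applies. (If $s=0$, omit
the term $s\kappa_m$.) This proves (\ref{eq:zeros}) for $i\notin\mathcal I$ as
well. Since $\sum_{i\ge3}1/i=\infty$, we conclude that $F=0$. \done

\head{Proof of Theorem 1}
Proposition 1 gives $\Lambda=\Lambda^*$ and $\mu=\mu^*$, and with them
(C1)--(C3). Since $P\ge3$, either the root has at least three children or one of
its children has two tips below it. In both cases there are tips $a,b,c$ as in
Proposition 3. After rescaling, $f=f^*$, and therefore $\nu=\nu^*$.

Any two tips are joined by a chain of Type-I pairs. By Proposition 2, all tip
depths now agree. Since $f$ is strictly decreasing, Eq.~(\ref{eq:depth}) gives
$h_v=h_v^*$ at every other non-root node. Hence $\tau=\tau^*$. \done

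Consistency of the maximum likelihood estimator (MLE) was the motivation of
\cite{r13}. To state a consequence of this kind, normalize $\sum_e\tau_e=1$.
Give $\Lambda$ the discrete topology, $\tau$ the Euclidean topology, and $\mu$
and $\nu$ the topology of weak convergence.

\head{Corollary}
\emph{Let $P\ge3$, and let $\mathcal K$ be a compact set of normalized models
containing the true one. Suppose that $L$ independent loci are observed with $n$
lineages per tip, where $n\to\infty$ and $n^P/L\to0$. Then any MLE over
$\mathcal K$ converges in probability to the true $(\Lambda,\tau,\mu,\nu)$.}

\head{Proof}
Let $p$, $\tilde p$ and $\hat p$ be the true, empirical and fitted distributions
of the allele-counts. Their Kullback--Leibler divergences satisfy
\[
\mathrm{KL}(\tilde p\,\|\,\hat p)\le\mathrm{KL}(\tilde p\,\|\,p)
\le\chi^2(\tilde p,p),\qquad \E\,\chi^2(\tilde p,p)\le(n+1)^P/L .
\]
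By Pinsker's inequality, the total variation distance between $\hat p$ and $p$
tends to $0$ in probability. For large $n$, a fixed mixed moment of the tip
frequencies is the probability that a random subsample carries only allele `1'.
So each fitted moment converges in probability to the true one. The map from a
model to its sequence of moments is continuous, and it is injective by
Theorem 1. On a compact set its inverse is therefore continuous. \done

\subsection{Identifiability with new mutations}

We now turn to the infinite-sites model. Each branch $e$ lasts a finite positive
time, measured in generations. It has a measurable haploid size function
$N_e(t)$, bounded away from $0$ and $\infty$, and $\tau_e=\int dt/N_e(t)$. The
population above the root has constant size $N_0$. At a locus with rate $\rho$,
all sizes are divided by $\rho$, and we assume $\int\rho^{-1}d\nu<\infty$.
Mutations occur at rate $U>0$ per lineage per generation, each at a new site,
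and `1' denotes the derived allele. Put $\theta=2UN_0$. A rescaling now divides
$\rho$ and all sizes by the same number.

The expected joint spectrum gives, for each vector of allele-counts that is
polymorphic in the sample, the mean number of sites per locus with those counts.

\head{Theorem 2}
\emph{In this model, with $P\ge3$, the expected joint spectra at all sample
sizes identify $\Lambda$, $\tau$, $\nu$ and $\theta$ up to rescaling, although
the functions $N_e(t)$ are unknown. Among models with a constant size on each
branch, they also identify every $UN_e$ up to the same rescaling, and the
duration of every branch in units of $1/U$ generations.}

\head{Proof}
Let $\psi$ be a polynomial in the tip frequencies that vanishes at $(0,\dots,0)$
and $(1,\dots,1)$. Write $\langle\psi\rangle$ for the expected sum of $\psi$
over the sites of a locus. The spectra determine $\langle\psi\rangle$, because
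$\psi$ is a linear combination of the binomial probabilities of polymorphic
samples.

Given $\rho$, the frequencies of the sites segregating at the root have the
equilibrium intensity $(\theta/\rho)\,dx/x$ \cite{sh92}. Accordingly, put
\[
\mu(dx)=\frac{dx}x,\qquad f(z)=\theta\int e^{-z\rho}\rho^{-1}\,\nu(d\rho).
\]
For a Type-I pair $a,c$, a mutation below the root leaves $X_a=0$ or $X_c=0$. It
therefore contributes nothing to the left sides of
Eqs.~(\ref{eq:depth})--(\ref{eq:triple}). These equations hold with
$\langle\cdot\rangle$ in place of $\E$.

Let $a,b,c$ be any tips, let $v$ be the MRCA of $a,b$, and let $w$ be that of
$a,c$. A mutation below the root is shared by two lineages sampled from $a$ and
$b$ exactly when it falls on their common ancestral lineage. Adding the
contribution of the root, for which $H_1=\frac12$, we get
$\langle X_a(X_b-X_c)\rangle=\Phi(v)-\Phi(w)$, where
\begin{equation}
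\Phi(v)=\frac{f(0)-f(h_v)}2
+U\int_{0\to v}\int\bigl(1-e^{-\rho(h_v-h(t))}\bigr)\,\nu(d\rho)\,dt .
\label{eq:phi}
\end{equation}
The outer integral runs over the generations on the path from the root to $v$,
and $h(t)$ is the depth reached at time $t$. The function $\Phi$ is strictly
increasing along every path from the root. So the rooted triples, and hence
$\Lambda$, are identified as in Proposition 1.

The entry $M_{j,j+1}$ is a positive multiple of
$\int_{-1}^1(1-y^2)(1-y)G_jG_{j+1}\,dy$. It is nonzero by orthogonality and
Eq.~(\ref{eq:rec}). Thus two models with the same spectra satisfy (C1)--(C3). As
in the proof of Theorem 1, they have the same $f$ and $\tau$ after rescaling.
The function $f$ determines the measure $\theta\nu$, and hence both $\theta$ and
$\nu$.

Finally, taking $w$ to be the root shows that $\Phi(v)$ is identified at every
node $v$. If the sizes are constant on branches, then $dt=N_e\,dh$ on branch
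$e$. Eq.~(\ref{eq:phi}) is then a triangular linear system for the numbers
$UN_e$, with known coefficients and a positive diagonal. This identifies $UN_e$,
and also the scaled duration $UN_e\tau_e$. \done

\subsection{Non-identifiability with less data}

Both requirements on the data in Theorem 1 are necessary. Part (a) below is the
obstruction of \cite{mea08} in our setting, and part (b) is an analogue of the
example in \cite{ew04}.

\head{Proposition 4}
\emph{Consider the model of Section~\ref{sec:model}.}
\begin{itemize}
\item[(a)] \emph{Let $P=2$, let $\mu$ be uniform, and fix $\tau$. Infinitely
many rate distributions give models equivalent to the one with
$\nu(d\rho)=e^{-\rho}d\rho$.}
\item[(b)] \emph{Fix $\Lambda$, $\mu$, an integer $N$, and a $\nu$ with infinite
support. For $\tau$ outside a finite union of hyperplanes, and every $\tau^*$
close enough to $\tau$, there is a $\nu^*$ such that $(\Lambda,\tau,\mu,\nu)$
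and $(\Lambda,\tau^*,\mu,\nu^*)$ agree on all samples with at most $N$ lineages
per tip.}
\end{itemize}

\head{Proof}
(a) By orthogonality, $M_{jl}=0$ for $|j-l|>2$, and
$\int u_l\,dx=\int xu_l\,dx=0$ for $l\ge2$. Expanding in the basis
$1,x,u_0,u_1,\dots$, we see that the data depend on $f$ only through its values
on a set $Z\subset[0,\infty)$. This set consists of finitely many points,
including $0$, and the numbers $h_a\kappa_j+h_c\kappa_l$ with $|j-l|\le2$. Since
$\sum_{\zeta\in Z}1/(1+\zeta)<\infty$, the function
\[
F(z)=\frac1{(z+2)^2}\prod_{\zeta\in Z}\frac{\zeta-z}{\zeta+z+2}
\]
is analytic and not identically zero on $\mathrm{Re}\,z>-1$. It is real for real
$z$, and $|F(z)|\le|z+2|^{-2}$. By the Paley--Wiener theorem
\cite[Chapter 19]{r87} and Fourier inversion,
$F(z)=\int_0^\infty e^{-(z+1)\rho}\psi(\rho)\,d\rho$ for a bounded real
$\psi\neq0$. For all small $\eta$, the function $e^{-\rho}(1+\eta\psi(\rho))$ is
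a probability density, because $F(0)=0$. The Laplace transforms of these
densities agree on $Z$.

(b) Given $\rho$, each sampling probability is a linear combination of the
functions $e^{-\rho\,\mathbf k\cdot\tau}$. Here $\mathbf k$ ranges over the
vectors indexed by branches with entries in $\{0,\kappa_0,\dots,\kappa_{NP}\}$,
and the coefficients do not depend on $\tau$ or $\nu$. Outside finitely many
hyperplanes the numbers $\mathbf k\cdot\tau$ are distinct. A nontrivial
exponential sum has finitely many real zeros, so these functions are then
linearly independent in $L^2(\nu)$. Put
\[
\nu^*(d\rho)=\Bigl(1+\sum_{\mathbf k}\eta_{\mathbf k}
e^{-\rho\,\mathbf k\cdot\tau^*}\Bigr)\nu(d\rho).
\]
The equations $f^*(\mathbf k\cdot\tau^*)=f(\mathbf k\cdot\tau)$ form a linear
system for the $\eta_{\mathbf k}$. It depends continuously on $\tau^*$. At
$\tau^*=\tau$ its matrix is an invertible Gram matrix and its solution is zero.
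For $\tau^*$ near $\tau$ the solution is therefore small, and $\nu^*$ is a
positive measure. The equation for $\mathbf k=0$ says that it has mass one.
\done

\section{Discussions}

Within the models considered here, variation in effective size across the genome
can be separated from the population tree without choosing a family for it, and
without knowing which loci are affected. Two populations already determine the
root distribution and the ratio of their branch-lengths. A third guarantees that
the rate distribution is determined too.

The number of individuals plays a different role than in \cite{r13}. With one
rate, two lineages per tip suffice for the branch-lengths. With an unknown rate
distribution, one lineage per tip still gives the topology. However,
Proposition 4(b) shows that with bounded samples no number of loci can, in
general, determine even the ratios of the branch-lengths.

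We have assumed that one factor multiplies all branches at a locus, and that
there is no migration. We have also assumed that the shape of the root
distribution does not depend on that factor. In Theorem 2 this follows from the
constant ancestral size. Whether an arbitrary joint distribution of $\rho$ and
$X_0$ is identifiable remains open. Our proofs also give no rate of convergence
for the MLE.

\begin{thebibliography}{99}

\bibitem{aea08} E. S. Allman, C. An\'e and J. A. Rhodes. Identifiability of a
Markovian model of molecular evolution with Gamma-distributed rates.
\emph{Adv. Appl. Probab.} 40 (2008), 229--249.

\bibitem{aar99} G. E. Andrews, R. Askey and R. Roy. \emph{Special Functions}.
Cambridge University Press, 1999.

\bibitem{bs14} A. Bhaskar and Y. S. Song. Descartes' rule of signs and the
identifiability of population demographic models from genomic variation data.
\emph{Ann. Statist.} 42 (2014), 2469--2493.

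\bibitem{bea22} S. Boitard, A. Arredondo, L. Chikhi and O. Mazet. Heterogeneity
in effective size across the genome: effects on the inverse instantaneous
coalescence rate (IICR) and implications for demographic inference under linked
selection. \emph{Genetics} 220 (2022).

\bibitem{ch11} J. Chai and E. A. Housworth. On Rogers' proof of identifiability
for the GTR+$\Gamma$+I model. \emph{Syst. Biol.} 60 (2011), 713--718.

\bibitem{ew04} S. N. Evans and T. Warnow. Unidentifiable divergence times in
rates-across-sites models. \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.} 1
(2004), 130--134.

\bibitem{jea21} P. Johri, K. Riall, H. Becher, L. Excoffier, B. Charlesworth and
J. D. Jensen. The impact of purifying and background selection on the inference
of population history: problems and prospects. \emph{Mol. Biol. Evol.} 38
(2021), 2986--3003.

\bibitem{k55} M. Kimura. Solution of a process of random genetic drift with a
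continuous model. \emph{Proc. Natl. Acad. Sci. USA} 41 (1955), 144--150.

\bibitem{mr13} E. Mossel and S. Roch. Identifiability and inference of
non-parametric rates-across-sites models on large-scale phylogenies.
\emph{J. Math. Biol.} 67 (2013), 767--797.

\bibitem{mea08} S. Myers, C. Fefferman and N. Patterson. Can one learn history
from the allelic spectrum? \emph{Theor. Popul. Biol.} 73 (2008), 342--348.

\bibitem{nea98} R. Nielsen, J. L. Mountain, J. P. Huelsenbeck and M. Slatkin.
Maximum-likelihood estimation of population divergence times and population
phylogeny in models without mutation. \emph{Evolution} 52 (1998), 669--677.

\bibitem{pea12} N. Patterson et al. Ancient admixture in human history.
\emph{Genetics} 192 (2012), 1065--1093.

\bibitem{r13} A. RoyChoudhury. Identifiability of a coalescent-based population
tree model. arXiv preprint, April 2013.

\bibitem{rea08} A. RoyChoudhury, J. Felsenstein and E. A. Thompson. A two-stage
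pruning algorithm for likelihood computation for a population tree.
\emph{Genetics} 180 (2008), 1095--1105.

\bibitem{r87} W. Rudin. \emph{Real and Complex Analysis}, 3rd edition.
McGraw-Hill, 1987.

\bibitem{sh92} S. A. Sawyer and D. L. Hartl. Population genetics of polymorphism
and divergence. \emph{Genetics} 132 (1992), 1161--1176.

\bibitem{sea94} M. A. Steel, L. A. Sz\'ekely and M. D. Hendy. Reconstructing
trees when sequence sites evolve at variable rates. \emph{J. Comput. Biol.} 1
(1994), 153--163.

\bibitem{s75} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. American
Mathematical Society, 1975.

\bibitem{ws10} J. Wu and E. Susko. Rate-variation need not defeat phylogenetic
inference through pairwise sequence comparisons. \emph{J. Theor. Biol.} 263
(2010), 587--589.

\end{thebibliography}

\end{document}
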